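\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs,framed,cite,hyperref}

\newcommand{\xor}{\oplus}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\Fr}{\mathfrak{F}}
\newcommand{\MSAT}{{\xor}\mathrm{MSAT}}
\newcommand{\XAX}{{\xor}{\land}{\xor}\text{-}\mathrm{SAT}}
\newcommand{\NP}{\ensuremath{\mathrm{NP}}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\ind}{\mathbf{1}}
\newenvironment{pf}[1]
 {\par\smallskip\noindent\def\pfname{#1}\textit{Proof of #1.} \ignorespaces}
 {\hspace*{\fill}{\tiny\textsf{(\pfname)}}$\Box$\par\medskip}

\title{When XOR Yields NP-Hardness:\\ Affine ML-SAT on Finite Frames and a
Deterministic Test for XOR-AND-XOR Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When XOR Yields NP-Hardness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Krebs and Meier showed that modal satisfiability with the connectives XOR and~1
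is NP-hard on S5 frames with two modalities, and suggested symmetry as the cause.
We classify the problem for every fixed finite frame, with any number of
modalities and no condition on the relations. Depending on a simple graph
property of the frame, it is NP-complete or solvable in deterministic time
$2^{O(\log^4 s)}$ on inputs of size~$s$. The upper bound rests on a deterministic
satisfiability algorithm, with the same time bound, for XOR-AND-XOR circuits of
unbounded fan-in.
\end{abstract}

\section{Introduction}
Satisfiability is PSPACE-complete for the basic modal logics~\cite{lad77}, and
it is natural to ask which Boolean connectives are responsible. Post's
lattice~\cite{pos41} makes this a systematic question. Lewis~\cite{lew79}
answered it for propositional logic, and Hemaspaandra, Schnoor, and
Schnoor~\cite{hss10} did so for the classes of all frames and of serial frames.
A recent survey of the area is~\cite{bcgm26}.

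The difficult connective in this programme is exclusive-or. Its fragments,
called \emph{affine}, were left open in the classifications for temporal and
hybrid logic~\cite{bsssv09,mmstww09}. For modal logic, Hemaspaandra et~al.\ gave
a polynomial-time algorithm over all frames and conjectured that one exists for
$\mathbf T$, $\mathbf{S4}$, and $\mathbf{S5}$ too. Krebs and Meier~\cite{km25}
then proved \NP-hardness for $\mathbf{S5}$ with two modalities. They attributed
it to symmetry and proposed to study the influence of that property by itself.
Behind this lies a more general question: which feature of a frame makes
exclusive-or hard?

We answer it for all finite frames, that is, for all tabular multi-modal logics.
Roughly, a frame is \emph{wide} if some world on a cycle sees two worlds that
both lead to a branching, but not to the same one. All other frames are
\emph{narrow} (Definition~\ref{def:narrow}). On each fixed wide frame, affine
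satisfiability is \NP-complete (Theorem~\ref{thm:wide}). On each fixed narrow
frame it can be decided in deterministic time $2^{O(\log^4s)}$ for formulas of
length~$s$ (Theorem~\ref{thm:narrow}). So width is the exact criterion for
\NP-hardness, unless all of \NP\ has quasi-polynomial algorithms. Symmetry turns
out to be neither necessary nor sufficient.

The narrow case leads to a problem of independent interest. Already on the
$\mathbf{S5}$ cluster with two worlds, affine satisfiability is equivalent to
satisfiability of XOR-AND-XOR circuits: given $m$ affine subspaces of $\FF^n$,
does some point lie in an odd number of them? We solve this problem
deterministically in time $2^{O(\log^3n\cdot\log m)}$ (Theorem~\ref{thm:xax}).
A randomized polynomial-time algorithm follows from the isolation lemma of
Valiant and Vazirani~\cite{vv86}, but we know of no published deterministic
algorithm that handles polynomial $m$ in time $2^{o(n)}$. If the subspaces are
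subcubes, the method of Raz and Shpilka~\cite{rs05} works in polynomial time;
Filmus et~al.~\cite{fhrsv24} use this to verify proofs and note that their
argument does not carry over to subspaces. Another special case is identity
testing for multilinear depth-three circuits over $\FF$, a class for which
Oliveira, Shpilka, and Volk~\cite{osv16} gave subexponential hitting sets. The
recent generator of Chattopadhyay et~al.~\cite{chlltv26} fools constant-depth
circuits with parity gates up to an additive error. This does not decide
satisfiability, since a circuit may have a single solution.

Our classification can also be read as one for identity checking in certain
finite algebras. The closest results there concern circuits with
constants~\cite{ik22}, systems of equations~\cite{lz06,may23}, and
quasi-identities~\cite{ag23}. We have only a single formula, with no sharing of
subformulas and no names for worlds. The hardness proof closes this gap with the
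help of the conjunction gadget of Krebs and Meier.

We begin with the definitions. Section~\ref{sec:xax} contains the circuit
algorithm, Section~\ref{sec:narrow} applies it to narrow frames, and
Section~\ref{sec:wide} treats wide frames.

\section{Preliminaries}
\paragraph{Complexity.}
All reductions are polynomial-time many-one reductions. Logarithms have base
two, and $[n]=\{1,\dots,n\}$.

\paragraph{Circuits.}
Each function $f\colon\FF^n\to\FF$ is a unique sum of monomials
$x^F=\prod_{i\in F}x_i$. We identify a monomial with its set $F\subseteq[n]$ and
put $\deg0=-\infty$. An \emph{XOR-AND-XOR circuit} is a sum of products of
affine functions. A nonzero product is the indicator function $\ind_B$ of an
affine subspace $B$, so Gaussian elimination brings the satisfiability problem
into the following form.
\begin{framed}
\begin{description}
\item[Problem:] $\XAX$
\item[Input:] Affine subspaces $B_1,\dots,B_m\subseteq\FF^n$, each given by at
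most $n$ equations.
\item[Question:] Is $f=\ind_{B_1}+\dots+\ind_{B_m}$ a nonzero function
$\FF^n\to\FF$?
\end{description}
\end{framed}
We call $f$ an \emph{$m$-sum} if it is given in this way by at most $m$
subspaces. Three elementary facts will be used.
\begin{description}
\item[(F1)] The degree of $\ind_B$ is the codimension of $B$. Restricting a
function to a subspace does not raise its degree, and turns an $m$-sum into an
$m$-sum.
\item[(F2)] For $C\subseteq[n]$, let $f_C\colon\FF^C\to\FF$ arise from $f$ by
summing over all values of the variables outside $C$. This deletes the monomials
that miss one of those variables and removes those variables from the others.
Hence $\deg f_C\le\deg f-(n-|C|)$. The function $(\ind_B)_C$ is the indicator of
the projection of $B$ if that projection is injective, and is zero otherwise. So
an $m$-sum again turns into an $m$-sum.
\item[(F3)] The sum of the values of an $m$-sum over an affine subspace $B$ is
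the parity of the number of $i$ with $|B_i\cap B|=1$, and can be computed in
polynomial time. If $B$ consists of the vectors supported in $F$, this sum is
the coefficient of~$x^F$.
\end{description}

\paragraph{Modal Logic.}
\emph{Affine formulas} with $k$ modalities are given by
\[
\varphi::=\top\mid\bot\mid p\mid\varphi\xor\varphi\mid\Diamond_j\varphi,
\]
where $p$ is a proposition and $j\in[k]$. Negation and $\Box_j$ are definable at
constant cost. A \emph{frame} $\Fr=(W,R_1,\dots,R_k)$ consists of a nonempty set
of worlds and $k$ binary relations on it. We write $R_j(w)$ for the set of
$R_j$-successors of~$w$. A \emph{labeling} assigns a set of worlds to each
proposition. Connectives are evaluated world by world, and $\Diamond_j\varphi$
holds at $w$ if $\varphi$ holds at some world of $R_j(w)$. Each finite frame
gives one decision problem.
\begin{framed}
\begin{description}
\item[Problem:] $\Fr\text{-}\MSAT$
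\item[Input:] An affine formula $\varphi$.
\item[Question:] Does $\varphi$ hold at some world of $\Fr$ under some labeling?
\end{description}
\end{framed}
This also covers finite sets of finite frames, by taking disjoint unions.

A world is \emph{reachable} from $w$ if a path of length zero or more, along any
of the relations, leads to it. We add a dummy $*\notin W$ with
$R_j(*)=\emptyset$, at which every formula counts as false. If $|R_j(u)|\le1$,
then $uj$ denotes the only element of $R_j(u)$, or $*$ if there is none.

\begin{definition}\label{def:narrow}
Being \emph{separated} is the least relation on $W\cup\{*\}$ that holds for
$u,v$ whenever, for some $j$,
\begin{description}
\item[(S1)] $R_j(u)\ne R_j(v)$ and one of these sets has at least two elements, or
\item[(S2)] both sets have at most one element, and $uj$ and $vj$ are separated.
\end{description}
Elements that are not separated are \emph{twins}. A world is \emph{thick} if it
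is separated from~$*$. A set $R_j(w)$ is \emph{recurrent} if $w$ is reachable
from one of its elements. A finite frame is \emph{wide} if some recurrent set
$R_j(w)$ contains two separated thick worlds, and \emph{narrow} otherwise.
\end{definition}

Thus a world is thick exactly if some world reachable from it has two successors
under one relation. Whether a frame is wide can be checked in time polynomial in
its size. Figure~\ref{fig:examples} gives examples.

\begin{figure}[t]
\centering
\begin{tabular}{l@{\qquad}l}\toprule
\textbf{Frame} & \textbf{Type}\\\midrule
any finite frame without cycles & narrow\\
an undirected edge with no loop & narrow\\
an undirected edge with one loop & wide\\
an undirected edge with two loops & narrow\\
the reflexive linear order on two worlds & narrow\\
the reflexive linear order on three worlds & wide\\
two equivalences with classes $\{1,2\},\{3\}$ and $\{1\},\{2,3\}$ & wide\\
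\bottomrule
\end{tabular}
\caption{Some narrow and some wide frames.}\label{fig:examples}
\end{figure}

\section{XOR-AND-XOR Satisfiability is in Quasi-Polynomial Time}\label{sec:xax}

\begin{theorem}\label{thm:xax}
$\XAX$ can be decided deterministically in time $2^{O(\log^3n\cdot\log m)}$,
where $n,m\ge2$.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:xax}}
We try each candidate $d$ for the degree of $f$. Subspaces of codimension less
than $d$ contribute no monomial of degree $d$ or more, so they may be deleted.
What remains has at most $m2^{n-d}$ ones, only $m$ times the least possible
number for a function of degree $d$. We exploit this twice: to reduce the number
of variables to $O(d\log n)$, and then to halve~$d$.

Let $n_0$ be the number of variables of the input. From now on, $n\le n_0$ is
the number of variables in the current recursive call. Fix a prime $p$ with
$n_0<p\le2n_0$, and put
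\[
\ell=\lceil\log(8m)\rceil,\qquad L=\lceil\log(2n_0^2+1)\rceil,\qquad r=4L\ell .
\]
The \emph{weight} of a set $F\subseteq[n]$ is the integer vector
\[
\wt(F)=\sum_{i\in F}\,(i\bmod p,\ i^2\bmod p,\ \dots,\ i^\ell\bmod p).
\]
If $F\ne F'$ have the same size and the same weight, then
\begin{equation}\label{eq:far}
|F'\setminus F|>\ell .
\end{equation}
Otherwise $F\setminus F'$ and $F'\setminus F$ would be disjoint sets of the same
size $t$, with $1\le t\le\ell$ and $t<p$, whose first $t$ power sums agree
modulo $p$. By Newton's identities they would be the roots of the same
polynomial over $\mathbb F_p$, which is impossible.

Weights of this kind go back to Klivans and Spielman~\cite{ks01}, and the idea
of first excluding all small differences is used by Fenner, Gurjar, and
Thierauf~\cite{fgt16}. The next lemma shows that one such step almost isolates a
monomial if the function has few ones. It counts ones by leading monomials, as
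in the footprint bound~\cite{gh00}.

\begin{lemma}\label{lem:isolate}
Let $g\colon\FF^n\to\FF$ have degree $d\ge1$ and at most $m2^{n-d}$ ones, and
let $\mathcal F$ be the set of its monomials of degree $d$. Then there are
$F\in\mathcal F$ and $J\subseteq[n]$ with $|J|\le\ell$ such that no other
$F'\in\mathcal F$ satisfies both $\wt(F')=\wt(F)$ and $F'\cap J=F\cap J$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:isolate}}
Let $\mathcal F_0$ consist of the members of $\mathcal F$ of lexicographically
largest weight. To \emph{split} a family, choose an index $i$ that lies in some
but not all of its members, and divide the family accordingly. If
$|\mathcal F_0|\le2m$, we split repeatedly and always keep a smallest part.
After at most $\log(2m)\le\ell$ steps one set $F$ is left, and we let $J$ be the
set of indices used.

Suppose now that $|\mathcal F_0|>2m$. As long as the family has more than $4m$
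members, we split it and keep a largest part. This ends with a family
$\mathcal F_1$ such that $2m<|\mathcal F_1|\le4m$. The \emph{key} of a set $S$
is the vector that lists $|S|$, then $\wt(S)$, and then one entry for each
split, in order. For a split at $i$, this entry is $|S\cap\{i\}|$ if we kept the
members containing $i$, and $-|S\cap\{i\}|$ otherwise. Keys are compared
lexicographically and are additive on disjoint unions. By construction,
$\mathcal F_1$ is the set of monomials of $g$ with the largest key.

Call $T\subseteq[n]$ \emph{good for} $F\in\mathcal F_1$ if $T\supseteq F$ and,
for every other $F'\in\mathcal F_1$, the set $T$ contains some but not all
elements of $F'\setminus F$. By~\eqref{eq:far}, a random superset of $F$ fails
to be good with probability at most $4m\cdot2\cdot2^{-\ell-1}\le1/2$. A good set
contains only one member of $\mathcal F_1$. Hence there are at least
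$|\mathcal F_1|\,2^{n-d-1}>m2^{n-d}$ good sets in total.

Let $T$ be good for $F$ and put $S=T\setminus F$. The function $x^Sg$ is the sum
of $x^{S\cup F'}$ over all monomials $F'$ of $g$. Consider $F'\ne F$. If $F'$
meets $S$, then $|S\cup F'|<|T|$. If not, then $F'\notin\mathcal F_1$ because
$T$ is good, and additivity shows that $S\cup F'$ has a smaller key than $T$. So
$T$ is the unique monomial of $x^Sg$ with the largest key. The functions $x^Sg$
obtained from different good sets are therefore linearly independent. They all
vanish wherever $g$ does, so $g$ has more than $m2^{n-d}$ ones. This is a
contradiction.
\end{pf}

An isolated monomial can be detected over an extension field. We return to $\FF$
by expanding in a basis, a simple instance of Bshouty's testers~\cite{bsh14}.

\begin{lemma}\label{lem:restrict}
For $1\le d\le n$, one can list in time $n_0^{O(\ell)}$ linear subspaces of
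$\FF^n$ of dimension at most $Ld$ with the following property. Every function of
degree $d$ with at most $m2^{n-d}$ ones still has degree $d$ on one of them.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:restrict}}
Let $K$ be the field with $2^L$ elements, let $\beta_1,\dots,\beta_L$ be a basis
of $K$ over $\FF$, and choose distinct $\alpha_1,\dots,\alpha_n\in K$. Go through
all $J\subseteq[n]$ with $|J|\le\ell$ and all values in $K$ of the parameters
$t_1,\dots,t_\ell$ and $s_i$ for $i\in J$. Put $s_i=1$ for $i\notin J$, and let
\[
\tau_i=s_i\prod_{a=1}^{\ell}t_a^{\,i^a\bmod p},\qquad
u_b=(\tau_i\,\alpha_i^{b-1})_{i\in[n]}\in K^n\quad(b\in[d]).
\]
Write $u_b=\sum_{c\in[L]}\beta_cu_{b,c}$ with $u_{b,c}\in\FF^n$, and list the
span of the $Ld$ vectors $u_{b,c}$. There are at most
$(n+1)^\ell|K|^{2\ell}=n_0^{O(\ell)}$ choices.

Let $g$, $\mathcal F$, and $J$ be as in Lemma~\ref{lem:isolate}. For
$v_1,\dots,v_d\in K^n$, let $\Phi(v_1,\dots,v_d)$ be the sum over
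$F\in\mathcal F$ of the minor with rows $F$ of the matrix $(v_1,\dots,v_d)$. Then
\[
\Phi(u_1,\dots,u_d)=\sum_{F\in\mathcal F}
\det(\alpha_i^{b-1})_{i\in F,\,b\in[d]}\cdot\prod_{i\in F}\tau_i .
\]
The Vandermonde determinants are nonzero. By Lemma~\ref{lem:isolate}, one of the
products $\prod_{i\in F}\tau_i$ differs from all others as a monomial in the
parameters. So this is a nonzero polynomial, and its degree in each parameter is
at most $dp\le2n_0^2<|K|$. Hence it is nonzero for some values in $K$.

As $\Phi$ is multilinear, there are then $c_1,\dots,c_d$ with
$\Phi(u_{1,c_1},\dots,u_{d,c_d})\ne0$. Determinant and permanent agree in
characteristic two, so this value is the coefficient of $z_1\cdots z_d$ in
$g(z_1u_{1,c_1}+\dots+z_du_{d,c_d})$. Thus $g$ has degree $d$ on the listed
subspace.
\end{pf}

The second step uses the subspaces themselves. It confines the complement of a
monomial of degree $d$ to one of a few small sets, by an elementary case of the
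container method~\cite{bms15,st15}.

\begin{lemma}\label{lem:project}
Let $4r\le d\le n\le Ld$ and $e=n-d$. Given an $m$-sum $g$ whose subspaces have
codimension at least $d$, one can list in time $n^{O(r)}$ sets $C\subseteq[n]$
with $e\le|C|\le e+d/2$ and the following property. If $\deg g=d$, then
$\deg g_C=|C|-e$ for some listed $C$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:project}}
Let $X$ be the union of the subspaces. Order the subsets $S$ of $[n]$ first by
size and then by $\sum_{i\in S}2^i$. Call $S$ \emph{standard} if $x^S$, as a
function on $X$, is not a linear combination of earlier monomials. We find all
standard sets of size at most $r$ in time $n^{O(r)}$: substitute a
parametrization of each subspace into the monomials, and apply Gaussian
elimination.

For $j\le r$, the number of standard sets of size $j$ is at most the dimension
of the space of functions of degree at most $j$ on $X$. Each subspace has
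dimension at most $e$, so this number is at most
$m\sum_{i\le j}\binom ei\le m\binom{e+r}j$. For a sequence $T$ over $[n]$ of
length at most $r$, let $\nu(T)$ count the sequences of length $r$ that begin
with $T$ and whose entries form a standard set. Let $\sigma_j$ be the number of
surjections from $[r]$ onto $[j]$. For the empty sequence $\varepsilon$ we get
\[
\nu(\varepsilon)\le m\sum_{j\le r}\binom{e+r}j\sigma_j=m(e+r)^r .
\]
Put $\mu=e+d/2$. For each $T$ of length less than $r$, let
\[
C(T)=\{\,i\in[n]\mid\nu(Ti)>\nu(T)/\mu\,\}.
\]
Since $\nu(T)=\sum_i\nu(Ti)$, we have $|C(T)|\le\mu$. We list all sets $C(T)$
with at least $e$ elements.

Assume $\deg g=d$. By (F2), the sum $\sum_xg(x)x^S$ is zero if $|S|<e$. If
$|S|=e$, it is the coefficient of the monomial $[n]\setminus S$ in $g$. So the
first set $F$ with $\sum_xg(x)x^F=1$ has size $e$. Every $S\subseteq F$ is
standard. Otherwise we could multiply a linear dependency for $x^S$ by
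$x^{F\setminus S}$ and express $x^F$ on $X$ by monomials earlier than $F$. As
$g$ vanishes outside $X$, this would contradict the choice of~$F$.

Now start with $T=\varepsilon$. As long as $T$ is shorter than $r$ and
$F\not\subseteq C(T)$, append an element of $F\setminus C(T)$. If $T$ reached
length $r$, then $r\le d/4$ and $\mu\le Ld$ would give
\[
1=\nu(T)\le m\Bigl(\frac{e+r}{\mu}\Bigr)^r\le m\Bigl(1-\frac1{4L}\Bigr)^r
\le m\exp(-\ell)<1 .
\]
So $F\subseteq C$ for some listed $C$. The values of $g_C\,x^F$ on $\FF^C$ sum
to $1$, so this function has degree $|C|$. Hence $\deg g_C\ge|C|-e$, and (F2)
gives equality.
\end{pf}

We can now describe the procedure $\mathrm{Test}(f,d)$, for an $m$-sum $f$ in
$n$ variables and $0\le d\le n$.
\begin{enumerate}
\item If $d<4r$, compute the coefficients of all monomials of degree $d$ by
(F3). Accept if one is nonzero, and reject otherwise.
\item Delete from $f$ the subspaces of codimension less than $d$.
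\item For every $V$ listed by Lemma~\ref{lem:restrict} with $\dim V\ge d$,
restrict $f$ to $V$ and choose coordinates on $V$. Delete the subspaces of
codimension less than $d$ in $V$, and call the result $g$. For every $C$ that
Lemma~\ref{lem:project} lists for $g$, call
$\mathrm{Test}(g_C,\ |C|-(\dim V-d))$.
\item Accept if one of the calls accepts, and reject otherwise.
\end{enumerate}
By induction on $d$, the procedure rejects if $\deg f<d$ and accepts if
$\deg f=d$. Indeed, the deletions preserve both conditions. In the first case,
(F1) and (F2) show that every recursive call is again in the first case. In the
second case, the function left by step~2 has at most $m2^{n-d}$ ones, and the two
lemmas show that some call is again in the second case. Therefore the input is
satisfiable if and only if $\mathrm{Test}(f,d)$ accepts for some $d\le n_0$.

Each call takes time $n_0^{O(r)}$, apart from its $n_0^{O(r)}$ recursive calls.
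These at least halve $d$. The total time is
$n_0^{O(r\log n_0)}=2^{O(\log^3n_0\cdot\log m)}$.
\end{pf}

\begin{remark}\label{rem:rp}
If $f\ne0$, a random affine subspace of random dimension contains exactly one
solution with probability $\Omega(1/n)$~\cite{vv86}. With (F3), this gives the
randomized algorithm mentioned in the introduction: $\XAX$ is in $\mathrm{RP}$.
\end{remark}

\section{Affine ML-SAT on Narrow Frames is in Quasi-Polynomial Time}
\label{sec:narrow}
A labeling of a finite frame consists of one bit for each pair of a proposition
and a world. The truth value of $\varphi$ at $w$ is a function $\varphi_w$ of
these bits, and $\varphi_*=0$. For $w\in W$ we have
\begin{equation}\label{eq:diamond}
(\Diamond_j\psi)_w=1+\prod_{v\in R_j(w)}(1+\psi_v).
\end{equation}
Multiplying this out can take exponential space. On narrow frames the blow-up
can be avoided.

\begin{theorem}\label{thm:narrow}
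Let $\Fr$ be a narrow finite frame. Then $\Fr\text{-}\MSAT$ reduces to $\XAX$.
In particular, it can be decided deterministically in time $2^{O(\log^4s)}$ for
formulas of length $s$, where the constant depends on $\Fr$.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:narrow}}
First we show that twins differ only by an affine function.

\begin{lemma}\label{lem:twins}
If $u,v\in W\cup\{*\}$ are twins, then $\varphi_u+\varphi_v$ is affine for every
affine formula $\varphi$, and can be computed in polynomial time.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:twins}}
We use induction on $\varphi$. Only $\varphi=\Diamond_j\psi$ needs an argument.
If $R_j(u)=R_j(v)$, the sum is zero. Otherwise both sets have at most one
element, since (S1) fails. The sum is then $\psi_{uj}+\psi_{vj}$, and $uj$, $vj$
are twins, since (S2) fails. An affine function is determined by its values at
zero and at the unit vectors, and these are found by evaluating $\varphi$.
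\end{pf}

Let $c_0=1$ and $c_h=|W|c_{h-1}+1$. We claim that if at most $h$ worlds are
reachable from $w\in W$, then $\varphi_w$ is a sum of at most $|\varphi|^{c_h}$
products of affine functions. We use induction on $\varphi$, for all $h\ge1$ at
once. Atoms and $\xor$ are immediate. Let $\varphi=\Diamond_j\psi$.
\begin{description}
\item[Case $R_j(w)$ is not recurrent:]
At most $h-1$ worlds are reachable from each $v\in R_j(w)$. Multiplying
out~\eqref{eq:diamond} gives at most
$1+(1+|\psi|^{c_{h-1}})^{|W|}\le|\varphi|^{c_h}$ products.
\item[Case $R_j(w)$ is recurrent:]
If $v$ is not thick, it is a twin of $*$, so the factor $1+\psi_v$ is affine. If
this applies to all $v\in R_j(w)$, two products suffice. Otherwise fix a thick
$u\in R_j(w)$. As $\Fr$ is narrow, every other thick $v\in R_j(w)$ is a twin of
$u$. We have
\[
(1+\psi_u)(1+\psi_v)=(1+\psi_u)(1+\psi_u+\psi_v),
\]
and the last factor is affine by Lemma~\ref{lem:twins}. So the product
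in~\eqref{eq:diamond} is $1+\psi_u$ times a product of affine functions. This
gives at most $2+|\psi|^{c_h}\le|\varphi|^{c_h}$ products, since $c_h\ge2$.
\end{description}
The induction is a polynomial-time construction, if we store each product as a
reduced system of equations. Take a new variable $y_w$ for each world. Then
$\varphi$ is satisfiable on $\Fr$ if and only if the circuit
$\sum_wy_w\varphi_w$ is satisfiable. Now apply Theorem~\ref{thm:xax}.
\end{pf}

\section{Affine ML-SAT on Wide Frames is NP-Complete}\label{sec:wide}
The difficulty in proving hardness is that a negative instance must become a
formula that is false at \emph{every} world, including those in parts of the
frame about which we know nothing. An algebraic view lets us treat all worlds at
once.

\begin{definition}
An \emph{algebra} is a finite $\FF$-vector space $Q$ with unary operations
$\Diamond_1,\dots,\Diamond_k$ such that $\Diamond_j0=0$. It is \emph{linear} if
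all $\Diamond_j$ are additive. An \emph{ideal} of $Q$ is a subspace $Z$ such that
$\Diamond_j(a+z)+\Diamond_ja\in Z$ for all $a\in Q$, $z\in Z$, and $j\in[k]$.
\end{definition}

The quotient $Q/Z$ by an ideal is again an algebra. A \emph{term} is an affine
formula without $\top$, in which we read $\bot$ as $p\xor p$. A finite frame
yields the algebra $A=\FF^W$, whose elements we identify with sets of worlds.
Labelings assign elements of $A$ to propositions, and a term is satisfiable
exactly if it takes a nonzero value in $A$.

We use a theorem of Larose and Z\'adori~\cite{lz06}. It says that for a finite
algebraic structure of finite signature in a congruence modular variety, such as
an expansion of a group, solvability of systems of polynomial equations is
\NP-complete unless the structure is polynomially equivalent to a module. In a
module, the only polynomial $M$ with $M(x,y,y)=M(y,y,x)=x$ is $x-y+z$, and it
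commutes with all polynomials. So if one of our algebras is polynomially
equivalent to a module, then $x+y+z$ commutes with each $\Diamond_j$, and the
algebra is linear. This gives the form we need.

\begin{proposition}[Larose and Z\'adori]\label{prop:lz}
Let $Q$ be an algebra that is not linear. It is \NP-complete to decide whether a
system of equations between terms, with elements of $Q$ allowed as constants,
has a solution in $Q$.
\end{proposition}

\begin{theorem}\label{thm:wide}
Let $\Fr$ be a wide finite frame. Then $\Fr\text{-}\MSAT$ is \NP-complete, even
for formulas without constants.
\end{theorem}
\begin{pf}{Thm.~\ref{thm:wide}}
For membership in \NP, guess a labeling. For hardness, we reduce from systems of
equations over a suitable algebra. The starting point is the expression
\[
G_j(a,b)=\Diamond_j(a+b)+\Diamond_ja+\Diamond_jb,
\]
with which Krebs and Meier~\cite{km25} translate conjunctions. It holds at $w$
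exactly if the restrictions of $a$ and $b$ to $R_j(w)$ are nonzero and
different. In particular, $G_j(a,b)\subseteq\Diamond_jb$.

Let $Y$ be the least subspace of $A$ that contains all values $G_j(a,b)$ and is
closed under all $\Diamond_j$. The kernel of a homomorphism from $A$ to a linear
algebra has both properties. Hence every such homomorphism maps $Y$ to zero.

\begin{lemma}\label{lem:sep}
If $u,v\in W\cup\{*\}$ are separated, then $y(u)\ne y(v)$ for some $y\in Y$,
where $y(*)=0$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:sep}}
We use induction along Definition~\ref{def:narrow}. For (S1), assume
$|R_j(u)|\ge|R_j(v)|$. Choose $u'\in R_j(u)\setminus R_j(v)$ and a different
$u''\in R_j(u)$. Then $G_j(\{u'\},\{u''\})$ holds at $u$ and not at $v$. For
(S2), if $y$ distinguishes $uj$ from $vj$, then $\Diamond_jy$ distinguishes $u$
from $v$.
\end{pf}

Put $\omega=|A|!$, so that the $\omega$-th power of every map $A\to A$ is
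idempotent. Fix a recurrent set $R_j(w)$ that contains two separated thick
worlds. Following a cycle through $w$, we find a string of diamonds
$P=\Diamond_jP'$ with $w\in P(\{w\})$. The map $P$ is monotone. After replacing
$P$ by $P^\omega$, we may also assume that it is idempotent on $A$. Define the
term
\[
H(x,z,b)=P\bigl(\Diamond_j(z\xor P'x)\xor\Diamond_j(z\xor b)\xor\Diamond_jb\bigr).
\]
The proposition $x$ occurs only once, so $H$ can be nested to polynomial depth.

For $b,z\in A$, let $H_{b,z}$ be the map $x\mapsto H(x,z,b)$ on $A$. The
\emph{rank} of a map is the size of its image. For nonempty $X\subseteq A$, let
$\rho_b(X)$ be the least rank of a composition of one or more maps $H_{b,z}$
with $z\in X$. Enlarging $X$ cannot raise this number. The next lemma is the
point at which the width of $\Fr$ is used.

\begin{lemma}\label{lem:drop}
There is a $b\in A$ with $\rho_b(\{0\})>\rho_b(Y)$.
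\end{lemma}
\begin{pf}{Lem.~\ref{lem:drop}}
Let $\delta=P(\{w\})$ and $b=P'\delta$. Then $\Diamond_jb=P\delta=\delta$. This
set contains $w$, so $b$ is nonzero on $R_j(w)$. Since $H_{b,0}=PP=P$, we have
$\rho_b(\{0\})=|P(A)|$.

Let $u,v\in R_j(w)$ be thick and separated. By Lemma~\ref{lem:sep}, none of the
three linear forms $y(u)$, $y(v)$, and $y(u)+y(v)$ vanishes on $Y$. So the pair
$(y(u),y(v))$ takes all four values on $Y$. We can thus choose $z\in Y$ whose
restriction to $R_j(w)$ is neither zero nor that of $b$. Then
$\{w\}\subseteq G_j(z,b)\subseteq\delta$, and monotonicity gives
\[
H_{b,z}(0)=P(G_j(z,b))=\delta .
\]
Also $H_{b,z}(\delta)=P(\Diamond_jb)=\delta$. As $0$ and $\delta$ are different
elements of $P(A)$, the map $H_{b,z}H_{b,0}$ has rank less than $|P(A)|$.
\end{pf}

Such a drop in rank can be detected by one short formula. The argument uses a
standard property of the minimal ideal of a finite semigroup.

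\begin{lemma}\label{lem:test}
Given nonempty finite sets of terms $E\subseteq E'$, one can compute in
polynomial time a term $\theta$ with the following property. It is satisfiable
if and only if, for some $b\in A$ and some labeling, the sets $X$ and $X'$ of
values of $E$ and $E'$ satisfy $\rho_b(X)>\rho_b(X')$.
\end{lemma}
\begin{pf}{Lem.~\ref{lem:test}}
Let $x$ and $b$ be new propositions. A sequence $t_1,\dots,t_q$ of terms gives
the term $H(\cdots H(H(x,t_1,b),t_2,b)\cdots,t_q,b)$, whose length is linear in
that of the sequence. Once the other propositions have values, it denotes a map
of $x$.

Concatenate all sequences over $E$ with at most $|A|^{|A|}$ entries, and let $U$
be the resulting map. Obtain $V$ from $E'$ in the same way. Since $A$ is fixed,
the term
\[
\theta=U^\omega(x)\xor(UVU)^\omega(x)
\]
has polynomial length.

Fix values for all propositions except $x$. Each element of a semigroup of maps
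on $A$ is a product of at most $|A|^{|A|}$ generators. So $U$ has a factor of
least rank, and therefore $U$ and $U^\omega$ have rank $\rho_b(X)$. Likewise
$(UVU)^\omega$ has rank $\rho_b(X')$. If these ranks differ, the two maps in
$\theta$ differ at some $x$. If they are equal, then both maps have the same
image and the same fibres as $U$, because they begin and end with $U$. An
idempotent map is determined by its image and its fibres. So $\theta$ is zero
for every $x$.
\end{pf}

We will apply this test to the ideal generated by a system of equations.

\begin{lemma}\label{lem:ideal}
Given a finite set $E_0$ of terms, one can compute in polynomial time a set $E$
of terms with the following property. Under any labeling, let $S$ be the
subalgebra of $A$ generated by the values of the propositions in $E_0$. Then the
set of values of $E$ is the ideal of $S$ generated by the values of $E_0$.
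\end{lemma}
\begin{pf}{Lem.~\ref{lem:ideal}}
Start with $\bot$ and the propositions. In each of $|A|$ rounds, add all
$t\xor t'$ and $\Diamond_it$ for terms $t,t'$ obtained so far and $i\in[k]$. The
set of values grows in each round until it is closed, so we obtain a set $T$ of
terms whose set of values is $S$. Next start with $E_0\cup\{\bot\}$. In each of
$|A|$ rounds, add all $e\xor e'$ and $\Diamond_i(t\xor e)\xor\Diamond_it$ for
$t\in T$ and terms $e,e'$ obtained so far. This gives $E$, for the same reason.
Each of the constantly many rounds takes polynomial time.
\end{pf}

It remains to choose the algebra from which we reduce. A \emph{witness} is a
tuple $(b,S,Z,g)$ in which $b\in A$, $S$ is a subalgebra of $A$, $Z$ is an ideal
of $S$, and $g\colon A\to S/Z$ is a homomorphism, such that
\[
\rho_b(Z)>\rho_b(Z_g),\qquad\text{where }Z_g=\bigcup_{y\in Y}g(y).
\]
Here each coset $g(y)$ is read as a subset of $A$, so $Z\subseteq Z_g$. There
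are finitely many witnesses. By Lemma~\ref{lem:drop}, there is one with $S=A$,
$Z=\{0\}$, and $g$ the identity.

We remove constants by passing to a core, as is usual for constraint
satisfaction problems; compare~\cite{may23,ag23}. For homomorphisms
$g_1\colon A\to Q_1$ and $g_2\colon A\to Q_2$, write $(Q_1,g_1)\le(Q_2,g_2)$ if
$hg_1=g_2$ for some homomorphism $h\colon Q_1\to Q_2$. This is a preorder. Fix a
witness $(b,S,Z,g)$ for which $(S/Z,g)$ is maximal among all witnesses. Let $Q$
be a smallest subalgebra of $S/Z$ that contains $g(A)$ and satisfies
$(S/Z,g)\le(Q,g)$. It has two properties.
\begin{itemize}
\item Every endomorphism $h$ of $Q$ with $hg=g$ is bijective. Otherwise $h(Q)$
would be a smaller choice.
\item $Q$ is not linear. Otherwise $g$ would map $Y$ to zero, and $Z_g=Z$.
\end{itemize}

Let $\Gamma$ be a system of equations over $Q$. Replace each constant $q\in Q$
by a new proposition $c_q$. Let $E_0$ consist of
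\begin{enumerate}
\item the term $t\xor t'$ for each equation $t=t'$ of $\Gamma$,
\item the terms $c_{q+q'}\xor c_q\xor c_{q'}$ and
$c_{\Diamond_iq}\xor\Diamond_ic_q$ for all $q,q'\in Q$ and $i\in[k]$, and
\item $|A|$ further new propositions.
\end{enumerate}
Obtain $E$ from Lemma~\ref{lem:ideal}, put
$E'=E\cup\{\,e\xor c_{g(y)}\mid e\in E,\ y\in Y\,\}$, and obtain $\theta$ from
Lemma~\ref{lem:test}. This takes polynomial time. We prove correctness in two
steps.

\begin{proposition}\label{prop:complete}
If $\Gamma$ has a solution in $Q$, then $\theta$ is satisfiable.
\end{proposition}
\begin{pf}{Prop.~\ref{prop:complete}}
The elements of $Q$ are cosets of $Z$ in $S$. Give each unknown a representative
of its value in the solution, and give $c_q$ a representative of $q$. Then the
terms in items~1 and~2 have values in $Z$. Let the propositions in item~3
enumerate $Z$. The generated subalgebra lies between $Z$ and $S$, so $Z$ is an
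ideal of it, and $Z$ is the set of values of $E$. The set of values of $E'$ is
$Z_g$. Since $\rho_b(Z)>\rho_b(Z_g)$, Lemma~\ref{lem:test} applies.
\end{pf}

\begin{proposition}\label{prop:sound}
If $\theta$ is satisfiable, then $\Gamma$ has a solution in $Q$.
\end{proposition}
\begin{pf}{Prop.~\ref{prop:sound}}
Take $b'$ and a labeling as in Lemma~\ref{lem:test}. Let $S'$ and $Z'$ be the
subalgebra and the ideal from Lemma~\ref{lem:ideal}. Let $\eta\colon Q\to S'/Z'$
send $q$ to the coset of the value of $c_q$. By item~2, this is a homomorphism.
By item~1, the cosets of the unknowns solve $\Gamma$ in $S'/Z'$, with each
constant $q$ read as $\eta(q)$.

The sets of values of $E$ and $E'$ are $Z'$ and $Z'_{\eta g}$. Hence
$(b',S',Z',\eta g)$ is a witness, and
\[
(S/Z,g)\le(Q,g)\le(S'/Z',\eta g).
\]
By maximality, also $(S'/Z',\eta g)\le(S/Z,g)\le(Q,g)$. So there is a
homomorphism $h\colon S'/Z'\to Q$ with $h\eta g=g$, and $h\eta$ is an
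automorphism of $Q$. The homomorphism $(h\eta)^{-1}h$ sends each $\eta(q)$ to
$q$. It therefore carries the solution in $S'/Z'$ to a solution in $Q$.
\end{pf}

The theorem follows from Propositions~\ref{prop:lz}, \ref{prop:complete},
and~\ref{prop:sound}.
\end{pf}

\subsection*{The role of symmetry, and the remaining gap}
For finite frames with one modality, we can now say exactly what symmetry does.

\begin{corollary}\label{cor:sym}
Let $\Fr$ be a finite frame with a single symmetric relation. If every connected
component is complete bipartite (possibly an isolated world) or complete with
all loops, then $\Fr\text{-}\MSAT$ is in deterministic quasi-polynomial time.
Otherwise it is \NP-complete.
\end{corollary}
\begin{pf}{Cor.~\ref{cor:sym}}
A frame is narrow exactly if all its components are. A component in which no
world has two neighbours is narrow and has the stated form. In any other
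component, all worlds are thick and all successor sets are recurrent. Two worlds
with a common neighbour are twins exactly if they have the same neighbours. So
the component is narrow exactly if every walk of length three has adjacent ends.
By induction, the same then holds for every walk of odd length. For a bipartite
component this means that it is complete bipartite. For any other component it
means that it is complete with all loops.
\end{pf}

The same graphs form the tractable side of the dichotomy of Dyer and
Greenhill~\cite{dg00} for counting graph homomorphisms.

We do not obtain polynomial time on narrow frames. The next proposition shows
that this is exactly a question about circuits.

\begin{proposition}\label{prop:cluster}
Let $\Fr$ have two worlds and the universal relation. Then $\XAX$ reduces to
$\Fr\text{-}\MSAT$. Hence affine satisfiability is in $\mathrm P$ for every
narrow frame if and only if $\XAX$ is in $\mathrm P$.
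\end{proposition}
\begin{pf}{Prop.~\ref{prop:cluster}}
Let $f=\sum_i\ind_{B_i}$. Homogenize the equations of $B_i$ with a new variable
$x_0$, to obtain a linear subspace $B_i'$. Then
$x_0f=\sum_i(\ind_{B_i'}+\ind_{B_i'\cap\{x_0=0\}})$. So we may assume that all
subspaces are linear.

Represent the variable $x_i$ by the sum of the truth values of a proposition
$p_i$ at the two worlds. A linear form then vanishes exactly if the
corresponding exclusive-or $\lambda$ of propositions has the same value at both
worlds. Let $\chi$ be a formula that has the same value at both worlds. Then so
does $\Diamond(\lambda\xor\chi)\xor\Diamond\lambda$, and it is true exactly if
$\chi$ is true and the form vanishes. Starting with $\chi=\top$ and nesting once
per equation, we express each $\ind_{B_i}$ by a formula of linear length. The
exclusive-or of these formulas expresses $f$. The second claim follows with
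Theorem~\ref{thm:narrow}, since $\Fr$ is narrow.
\end{pf}

\section{Conclusion}
We have classified affine modal satisfiability on all finite frames. It is
\NP-complete if a recurrent successor set contains two separated thick worlds.
In every other case it reduces to satisfiability of XOR-AND-XOR circuits, which
we have shown to be decidable in deterministic quasi-polynomial time.

Two questions remain. The first is whether $\XAX$ is in $\mathrm P$. By
Remark~\ref{rem:rp} this would follow from $\mathrm P=\mathrm{RP}$, and it would
turn our result into a dichotomy between $\mathrm P$ and \NP-completeness. The
second concerns infinite classes of frames, such as $\mathbf T$ and
$\mathbf{S4}$, which our theorems do not cover. Width alone cannot be the
criterion for arbitrary classes: the class of all frames contains every wide
frame, and yet its affine fragment is in $\mathrm P$~\cite{hss10}.

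\end{document}
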